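\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\begin{document}

\title{Federated Mirror Descent under Heavy-Tailed Noise: The Exact Trade-off between Rate and Confidence Exponents for Fixed Schedules on Unbounded Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On Lipschitz convex problems whose gradient noise has a finite $p$th moment, $1<p\le2$, clipped federated stochastic mirror descent is known to reach error $T^{-(p-1)/(2p)}\log^2(1/\delta)$, up to logarithms of $T$, with probability $1-\delta$. The domain may be unbounded, and the stepsizes and clipping levels depend on neither $T$ nor $\delta$. We determine how far this guarantee can be improved. Fix the number of agents, the communication period, any unbounded convex domain, an interior starting point, and any strongly convex mirror map with separately convex Bregman divergence. Over all deterministic schedules independent of $T$ and $\delta$, the best exponent in a worst-case bound $T^{-\rho}\log^b(e/\delta)$, allowing logarithms of $T$, is $\rho=\min\{b,2\}(p-1)/(2p)$. Thus one can double the known exponent or remove the square, but not both. We also find the exact exponents for two-term bounds and for the failure probability at a given accuracy. Under martingale noise, the lower bounds extend to deterministic unconstrained methods that sum arbitrary functions of a fixed number of stochastic gradients per round, with nonnegative weights that never decrease. The trade-off can be beaten on a bounded domain, or with a mirror map that is not separately convex.
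\end{abstract}

\begin{IEEEkeywords}
Federated optimization, heavy-tailed noise, gradient clipping, mirror descent, high probability bounds, lower bounds
\end{IEEEkeywords}

\section{Introduction}

In distributed optimization, a group of agents minimizes the average of objective functions that they hold separately. Standard tools include subgradient methods with local averaging \cite{no}, federated methods in which a server averages the states periodically \cite{fedavg}, and distributed mirror descent \cite{doan}. When the agents observe only stochastic gradients, one wants a bound on the error after $T$ iterations that holds with probability $1-\delta$.

Gradient noise in learning problems is often heavy-tailed, and is commonly modelled by a finite moment of order $p\in(1,2]$ \cite{zhang}. Gradient clipping then gives a polylogarithmic dependence on $1/\delta$ \cite{gdg,nguyen,lz}. The minimax error on Lipschitz convex problems has order $(\log(1/\delta)/T)^{(p-1)/p}$ \cite{ny,liu}, and it is attained by clipping schedules tuned to $\delta$.

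Yu, Liao, Yuan, Ho and Zhou \cite{yu} introduced clipped federated stochastic mirror descent (Clipped FedSMD). Their result for Lipschitz objectives \cite[Theorem 4 and Corollary 1]{yu} allows an unbounded domain. It uses deterministic stepsizes and clipping levels that depend on neither $T$ nor $\delta$; we call such a schedule \emph{fixed}. For any $\gamma>1$ they obtain the error bound
\begin{equation}\label{known}
\mathcal O\big(T^{-\frac{p-1}{2p}}\log^\gamma T\,\log^2(1/\delta)\big).
\end{equation}
The exponent is half of the minimax one, and the choice of parameters is attributed to the consensus error. For a single agent, Liu and Zhou \cite[Theorem 1 with $\beta=\log(4/\delta)$]{lz} obtain the full exponent with a fixed schedule, again with a factor $\log^2(1/\delta)$. We ask which of the two losses in \eqref{known} is necessary.

The lower bounds known to us do not decide this. Minimax bounds \cite{ny,liu} allow tuning to $\delta$. The polynomial dependence on $1/\delta$ proved in \cite{fhl} concerns methods that are linear in the stochastic gradients. Tail decay of clipped methods is studied in \cite{armacki} for nonconvex stationarity, with a lower bound that is exponential in $T$. The cost of an unknown horizon for the last iterate is studied in \cite{peng}. The distinction between procedures that know $\delta$ and those that do not is familiar from mean estimation \cite{dllo}.

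We show that the two losses trade against each other, for the following reason. On an unbounded domain the clipping bias accumulates, so a method with a good rate must respond almost linearly to large gradients. A short run of large gradients then carries it far from the solution. On a nearly flat objective it returns slowly. Larger stepsizes speed up the return, but they also increase the accumulated bias, and so force higher clipping levels.

Our results are as follows. The number of agents and the communication period are fixed throughout, and all bounds are worst-case over instances.
\begin{itemize}
\item Consider Clipped FedSMD with a fixed schedule on any unbounded domain, with any mirror map satisfying the strong and separate convexity assumptions of \cite{yu}. For $0<\rho\le r$, a bound $\mathcal O(T^{-\rho}+T^{-r}\log^b(e/\delta))$ requires
\begin{equation}\label{frontier}
(2p-1)(r-\rho)+p\rho\max\{b,2\}\le(p-1)b .
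\end{equation}
The condition is also sufficient, up to a logarithm of $T$ when $r=\rho$ (Theorem \ref{thm-frontier}). In particular, the schedule of \cite{yu} satisfies \eqref{known} with $\log(1/\delta)$ in place of its square, and its exponent is then optimal. The full exponent is also attainable, and then the square is necessary.

\item We find the best exponent of the failure probability among fixed schedules with a given rate (Theorem \ref{thm-tail}). For $p=2$, every fixed schedule with a polynomial rate has error above $1$ with worst-case probability at least $\exp(-T^{1/3})$ for infinitely many $T$. At the optimal rate, the exponent $1/3$ becomes $1/4+o(1)$.

\item Under martingale noise on $\R^n$, the same lower bounds hold for all \emph{additive} methods (Definition \ref{def-add}). These allow arbitrary nonlinear processing within a round, robust aggregation and server momentum. Section \ref{sec-ex} shows that \eqref{frontier} can be violated if the domain is bounded, if separate convexity is dropped, or if $T$ or $\delta$ is known.
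\end{itemize}

The lower bounds are the main contribution. The upper bound uses normalization by the running maximal distance, as in \cite{dog,lz,nguyen,yu}. Exposing clipping bias by skewed noise is a standard device; see, e.g., \cite{khs}.

\noindent\textbf{Notation:} The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $[m]=\{1,\dots,m\}$. Positive constants $c,C$ may change from line to line. They never depend on the horizon, the confidence level or the instance.

\section{Problem setting}

A server and $m$ agents solve
\[
\min_{x\in\X}f(x)=\frac1m\sum_{i=1}^mf_i(x),
\]
where $\X\subset\R^n$ is closed and convex. The factor $1/m$ only rescales the objective of \cite{yu}. All agents start from a fixed interior point $x_1$ of $\X$. We fix $p\in(1,2]$ and $\sigma,R\ge1$. An \emph{instance} consists of objectives and stochastic gradients satisfying the next two assumptions.

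\begin{ass}\label{ass-f}
Each $f_i$ is convex and differentiable with $\|\nabla f_i\|\le\sigma$, and $f$ has a minimizer $x^*\in\X$ with $\|x^*-x_1\|\le R$.
\end{ass}

\begin{ass}\label{ass-g}
A query of agent $i$ at $x$ is answered by a vector $\widehat g$ that, conditionally on the past, satisfies $\E\widehat g=\nabla f_i(x)$ and $\E\|\widehat g\|^p\le\sigma^p$.
\end{ass}

Up to the value of $\sigma$, these are the bounded gradient and $p$-moment conditions of \cite{yu}, written for martingale noise. An instance is \emph{basic} if the assumptions hold with $\sigma=R=1$ and $f_1=\dots=f_m$ has a $1$-Lipschitz gradient. It is \emph{stationary} if every answer is drawn independently from a law that depends only on the query point.

A mirror map $\Phi:\X\to\R$ is always differentiable and $1$-strongly convex. Its Bregman divergence satisfies
\[
D_\Phi(x\|y)=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle\ge\tfrac12\|x-y\|^2 .
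\]
The following separate convexity condition is assumed in \cite{doan,yu} and studied in \cite{bb}.

\begin{ass}\label{ass-sep}
For each $x\in\X$, the function $D_\Phi(x\|\cdot)$ is convex on $\X$.
\end{ass}

A method produces outputs $\widehat x^T$, $T\ge1$, with errors $e_T=f(\widehat x^T)-f(x^*)$.

\begin{dfn}
A method has \emph{rate} $\rho>0$ on a class of instances if for each $\delta\in(0,1)$ there is $C_\delta$ such that $\PP(e_T>C_\delta T^{-\rho})\le\delta$ for all $T$ and all instances in the class. For $0<\rho\le r$ and $b>0$, it has \emph{guarantee} $(\rho,r,b)$ if there is $C$ such that
\[
\PP\Big(e_T>C\big[T^{-\rho}+T^{-r}\log^b(e/\delta)\big]\Big)\le\delta
\]
for all $T$, all $\delta\in(0,1)$ and all instances in the class.
\end{dfn}

A guarantee $(\rho,r,b)$ implies rate $\rho$. The case $r=\rho$ is the one-term bound $CT^{-\rho}\log^b(e/\delta)$. Given $\rho$, we write
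\begin{equation}\label{zeta}
\zeta(s)=\frac{(2p-1)s+\rho}{2p-2}=s+\frac{s+\rho}{2p-2},\qquad \bar r=\frac{2p-2-\rho}{2p-1}.
\end{equation}
Then $\zeta(\bar r)=1$ and $\bar r<1$. Moreover, $\rho\le\bar r$ if and only if $\rho\le(p-1)/p$.

\section{The main algorithm and its convergence limits}

We first recall the algorithm and prove an upper bound for a large family of schedules. We then prove the lower bound in three steps and combine the two.

Let $\mathcal P\in\mathbb N$ be the communication period. Let $\tau(t)$ be the largest number of the form $1+j\mathcal P$, with integer $j\ge0$, that does not exceed $t$. Fix an agent $\ell\in[m]$.

\begin{algorithm}[htbp]
\caption{Clipped FedSMD \cite{yu}}
Given $\alpha_t>0$ and $\lambda_t\in(0,\infty]$, set $x_{i,1}=x_1$. For $t\ge1$ and $i\in[m]$:

(1) Query $\widehat g_{i,t}$ at $x_{i,t}$ and set $g_{i,t}=\min\{1,\lambda_t/\|\widehat g_{i,t}\|\}\,\widehat g_{i,t}$.

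(2) Set $y_{i,t+1}=\arg\min_{x\in\X}\{\alpha_t\langle g_{i,t},x\rangle+D_\Phi(x\|x_{i,t})\}$.

(3) If $\mathcal P$ divides $t$, set $x_{i,t+1}=\frac1m\sum_jy_{j,t+1}$. Otherwise set $x_{i,t+1}=y_{i,t+1}$.

The output at time $T$ is $\widehat x^T=\frac1T\sum_{t\le T}x_{\ell,t}$.
\end{algorithm}

The optimality condition for step (2) is
\begin{equation}\label{opt}
\langle\alpha_tg_{i,t}+\nabla\Phi(y_{i,t+1})-\nabla\Phi(x_{i,t}),\,x-y_{i,t+1}\rangle\ge0,\qquad x\in\X .
\end{equation}
Taking $x=x_{i,t}$ and $x=x^*$ gives the standard estimates
\begin{align}
\|y_{i,t+1}-x_{i,t}\|&\le\alpha_t\|g_{i,t}\|,\label{step}\\
\alpha_t\langle g_{i,t},x_{i,t}-x^*\rangle&\le D_\Phi(x^*\|x_{i,t})-D_\Phi(x^*\|y_{i,t+1})+\tfrac12\alpha_t^2\|g_{i,t}\|^2 .\label{descent}
\end{align}
Let $\E_t$ denote expectation conditional on all answers before iteration $t$. For finite $\lambda_t$, put
\[
d_t=\alpha_t\lambda_t,\qquad \theta_t=\sigma^p\alpha_t\lambda_t^{1-p}.
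\]
Since $\|\widehat g_{i,t}-g_{i,t}\|\le\lambda_t^{1-p}\|\widehat g_{i,t}\|^p$ and $\|g_{i,t}\|^2\le\lambda_t^{2-p}\|\widehat g_{i,t}\|^p$, we have
\begin{equation}\label{clip}
\alpha_t\|\E_tg_{i,t}-\nabla f_i(x_{i,t})\|\le\theta_t,\qquad \alpha_t^2\,\E_t\|g_{i,t}\|^2\le d_t\theta_t .
\end{equation}

The next lemma charges the confidence level only for the largest $k$ steps.

\begin{lem}\label{lem-conc}
Let $d_t$ be nonincreasing, and let $Y_t$ be adapted with $|Y_t|\le d_t$ and $\E_tY_t^2\le d_t\theta_t$. For each $k\in\mathbb N$, with probability at least $1-2e^{-k}$, for all $T$,
\[
\Big|\sum_{t\le T}(Y_t-\E_tY_t)\Big|\le4\sum_{t\le k}d_t+\frac12\sum_{t\le T}\theta_t .
\]
\end{lem}

\begin{proof}
The first $k$ terms contribute at most $2\sum_{t\le k}d_t$. For $t>k$ we have $|Y_t-\E_tY_t|\le2d_k$. Since $e^x\le1+x+x^2$ on $[-1,1]$, both processes
\[
\exp\Big(\sum_{k<t\le T}\Big[\pm\frac{Y_t-\E_tY_t}{2d_k}-\frac{\theta_t}{4d_k}\Big]\Big)
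\]
are supermartingales. By Ville's inequality, each stays below $e^k$ with probability at least $1-e^{-k}$. The remaining terms then contribute at most $2kd_k+\frac12\sum_{t\le T}\theta_t$, and $kd_k\le\sum_{t\le k}d_t$.
\end{proof}

For use in Section \ref{sec-ex}, we prove the upper bound under a more general condition on $\Phi$. It asks for $J\ge1$ and $\nu\ge2$ such that, for all $x,y\in\X$ with $\|x-x_1\|\le R$,
\begin{equation}\label{growth}
D_\Phi(x\|\cdot)+\tfrac J2\|\cdot\|^2\ \text{ is convex on }\X,\qquad (1+\|x-y\|)^\nu\le J\big(1+D_\Phi(x\|y)\big).
\end{equation}
Assumption \ref{ass-sep} gives \eqref{growth} with $\nu=2$ and $J=4$.

\begin{pro}\label{pro-upper}
Suppose that Assumptions \ref{ass-f}, \ref{ass-g} and condition \eqref{growth} hold. Let $\lambda_t\ge1$, let $\alpha_t$ and $d_t$ be nonincreasing, and let $d_1\le1$. Put
\[
k=\lceil\log(4/\delta)\rceil,\qquad N_T=1+\sum_{t\le T}\theta_t+\sum_{t\le k}d_t .
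\]
Then, with probability at least $1-\delta$, for all $T$,
\[
e_T\le\frac{C\,N_T^{\nu/(\nu-1)}}{T\alpha_T}.
\]
The constant $C$ depends on neither $m$ nor the schedule. If $\X$ is bounded, the exponent $\nu/(\nu-1)$ can be replaced by $1$.
\end{pro}

\begin{proof}
Define
\[
D_t=\frac1m\sum_iD_\Phi(x^*\|x_{i,t}),\qquad V_t=\max_{t'\le t}\Big(1+\frac1m\sum_i\|x_{i,t'}-x^*\|\Big),
\]
\[
Y_t=\frac{\alpha_t}{mV_t}\sum_i\langle g_{i,t},x_{i,t}-x^*\rangle,\qquad Q_t=\frac{\alpha_t^2}2\Big(\|g_{\ell,t}\|^2+\frac1m\sum_i\|g_{i,t}\|^2\Big).
\]
The weights $\|x_{i,t}-x^*\|/(mV_t)$ are predictable and sum to at most $1$. By Jensen's inequality and \eqref{clip}, Lemma \ref{lem-conc} applies to $Y_t$. It also applies to $Q_t$, because $0\le Q_t\le d_t^2\le d_t$ and $\E_tQ_t\le\theta_t$. We work on the event, of probability at least $1-\delta$, on which both conclusions hold. On it, $\sum_{t\le T}Q_t\le4N_T$.

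Let
\[
Z_t=\frac{\alpha_t}{mV_t}\sum_i\langle\nabla f_i(x_{i,t})-g_{i,t},\,x_{i,t}-x^*\rangle .
\]
By \eqref{clip}, $|Z_t+Y_t-\E_tY_t|\le\theta_t$. Hence all partial sums of $Z_t$ up to time $T$ have absolute value at most $4N_T$. Since $V_t$ is nondecreasing, summation by parts, as in \cite{dog}, gives $\sum_{t\le T}V_tZ_t\le8V_TN_T$.

All agents hold the same state at time $\tau(t)$. By \eqref{growth}, \eqref{step} and the Cauchy--Schwarz inequality, averaging at the end of iteration $t$ increases the mean divergence by at most
\[
\frac J{2m}\sum_i\|y_{i,t+1}-x_{i,t+1}\|^2\le\frac J{2m}\sum_i\|y_{i,t+1}-x_{i,\tau(t)}\|^2\le J\mathcal P\sum_{t'=\tau(t)}^tQ_{t'} .
\]
Also $\alpha_t^2\le\alpha_t/\lambda_t\le\theta_t$. Using \eqref{step}, the monotonicity of $\alpha_t$ and $\|g\|\le(1+\|g\|^2)/2$, we bound the consensus error by
\[
\sum_{t\le T}\frac{\alpha_t}m\sum_i\|x_{i,t}-x_{\ell,t}\|\le\mathcal P\sum_{t\le T}(\alpha_t^2+Q_t)\le5\mathcal PN_T .
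\]
Assumption \ref{ass-f} gives
\[
f_i(x_{\ell,t})-f_i(x^*)\le\langle\nabla f_i(x_{i,t}),x_{i,t}-x^*\rangle+\sigma\|x_{i,t}-x_{\ell,t}\| .
\]
Summing \eqref{descent} and inserting these estimates, we obtain
\begin{equation}\label{master}
\sum_{t\le T}\alpha_t[f(x_{\ell,t})-f(x^*)]+D_{T+1}\le D_1+(8V_T+4+4J\mathcal P+5\sigma\mathcal P)N_T\le CV_TN_T .
\end{equation}
Here $D_1$ is bounded uniformly over instances, by continuity of $\Phi$.

The right side of \eqref{master} is nondecreasing in $T$, so $\max_{t\le T}D_t\le CV_TN_T$. By \eqref{growth} and Jensen's inequality, $V_T^\nu\le CV_TN_T$, that is, $V_T\le CN_T^{1/(\nu-1)}$. If $\X$ is bounded, then simply $V_T\le C$. Finally, the left side of \eqref{master} is at least $T\alpha_Te_T$ by convexity.
\end{proof}

\begin{cor}\label{cor-power}
Let Assumptions \ref{ass-f}--\ref{ass-sep} hold, and let $0<\rho\le s\le\bar r$. Put $\Lambda_t=1$ if $s>\rho$, and $\Lambda_t=(1+\log t)^\gamma$ with any $\gamma>1/p$ if $s=\rho$. With the fixed schedule
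\begin{equation}\label{sched}
\alpha_t=t^{s-1}/\Lambda_t,\qquad\lambda_t=t^{(s+\rho)/(2p-2)}\Lambda_t,
\end{equation}
we have, with probability at least $1-\delta$, for all $T$,
\[
e_T\le C\Lambda_T\big[T^{-\rho}+T^{-s}\log^{2\zeta(s)}(e/\delta)\big].
\]
\end{cor}

\begin{proof}
Here $d_t=t^{\zeta(s)-1}$ with $0<\zeta(s)\le1$, and $\theta_t=\sigma^pt^{(s-\rho)/2-1}\Lambda_t^{-p}$. Thus $N_T\le C(T^{(s-\rho)/2}+k^{\zeta(s)})$. Apply Proposition \ref{pro-upper} with $\nu=2$.
\end{proof}

We now turn to lower bounds. Besides Algorithm 1, they cover the following class.

\begin{dfn}\label{def-add}
An \emph{additive method} on $\X=\R^n$ makes a fixed number $K$ of successive queries in each stage $t$, and receives answers $\widehat g_{t,1},\dots,\widehat g_{t,K}$. The query points may depend on all earlier answers. Its output after $T$ stages is
\[
\widehat x^T=x_1+\sum_{t\le T}w_t^T\,\mathbf U_t(\widehat g_{t,1},\dots,\widehat g_{t,K}).
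\]
The maps $\mathbf U_t$ are arbitrary deterministic measurable maps into $\R^n$. The weights $w_t^T\ge0$ are deterministic and nondecreasing in $T$.
\end{dfn}

For a federated method, a stage is a communication round, $K=m\mathcal P$, and $\mathbf U_t$ is the aggregated update. It may involve clipped, normalized or sign steps, clipping of whole local updates, or a median at the server. The weights $w_t^T=1$ give the last iterate, and $w_t^T=1-t/T$ give the ergodic average. Server momentum with nonnegative coefficients also gives nondecreasing weights.

We treat two settings together.
\begin{itemize}
\item[(M)] The method is Algorithm 1 with any fixed schedule, $\X$ is unbounded, and Assumption \ref{ass-sep} holds. The class consists of the stationary basic instances.
\item[(A)] The method is additive. The class consists of the basic instances.
\end{itemize}
A lower bound on either class is also a lower bound on all instances. From now on, constants may depend on the method and on the constants $C_\delta$ of its rate, at fixed values of $\delta$.

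The next lemma reduces (M) to a scalar sum. It is the only step of the lower bound that uses separate convexity and unboundedness. Write $\psi_t(z)=\alpha_t\,\mathrm{sgn}(z)\min\{|z|,\lambda_t\}$.

\begin{lem}\label{lem-red}
In setting (M), there are a unit vector $u$, a constant $\chi>0$ and deterministic probability vectors $(\mu^T_{t,i})_{i\in[m]}$ with the following property. If all answers have the form $\widehat g_{i,t}=z_{t,i}u$, then
\[
\langle u,\widehat x^T-x_1\rangle\ge-\chi\sum_{t\le T}\Big(1-\frac tT\Big)\sum_i\mu^T_{t,i}\psi_t(z_{t,i}).
\]
\end{lem}

\begin{proof}
Since $\X$ is closed, convex and unbounded, there is a unit vector $v$ with $\X+\eta v\subset\X$ for all $\eta\ge0$. Put $H(y)=\langle\nabla\Phi(y),v\rangle$. Then
\[
D_\Phi(x_1+\eta v\|y)=\Phi(x_1+\eta v)-\Phi(x_1)+D_\Phi(x_1\|y)-\eta H(y).
\]
By Assumption \ref{ass-sep}, the function $\eta^{-1}D_\Phi(x_1\|\cdot)-H$ is convex. Letting $\eta\to\infty$ shows that $H$ is concave. At the interior point $x_1$ it has a supergradient $Lu$, with $L\ge0$ and $\|u\|=1$:
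\[
H(y)-H(x_1)\le L\langle u,y-x_1\rangle,\qquad y\in\X .
\]
Strong convexity gives $H(x_1+v)-H(x_1)\ge1$. Hence $L>0$ and $\langle u,v\rangle>0$.

Taking $x=y_{i,t+1}+v$ in \eqref{opt} yields $H(y_{i,t+1})\ge H(x_{i,t})-\langle u,v\rangle\psi_t(z_{t,i})$. By concavity, $H$ at an average of states is at least the average of its values. Induction gives
\[
L\langle u,x_{\ell,t'}-x_1\rangle\ge H(x_{\ell,t'})-H(x_1)\ge-\langle u,v\rangle\Big[\sum_{t<\tau(t')}\frac1m\sum_i\psi_t(z_{t,i})+\sum_{t=\tau(t')}^{t'-1}\psi_t(z_{t,\ell})\Big].
\]
Average over $t'\le T$. Each $t$ occurs $T-t$ times, each time with a probability vector on the agents. The claim follows with $\chi=\langle u,v\rangle/L$.
\end{proof}

In (M), let a stage be one iteration, and set
\[
K=m,\qquad w_t^T=1-t/T,\qquad U_t^T(z)=-\chi\sum_i\mu^T_{t,i}\psi_t(z_i).
\]
In (A), take any unit vector $u$ and set $U_t^T(z)=\langle u,\mathbf U_t(z_1u,\dots,z_Ku)\rangle$. For an array $z=(z_t)_{t\ge1}$ of scalar answers $z_t\in\R^K$, define
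\[
X_T(z)=\sum_{t\le T}w_t^TU_t^T(z_t).
\]
Thus $\langle u,\widehat x^T-x_1\rangle\ge X_T(z)$ in (M), with equality in (A). We call both signs $\varsigma=\pm1$ \emph{admissible} in (A), and only $\varsigma=+1$ in (M).

For $M\ge1$, let $\Delta_t(M)$ be the maximum minus the minimum of $U_t^T$ on $\{0,\pm1,\pm M\}^K$. It does not depend on $T$; in (M) it equals $2\chi\psi_t(M)$. The total response to answers of size $M$ is
\[
A_T(M)=\sum_{t\le T}w_t^T\Delta_t(M),\qquad A_T=A_T(1).
\]

We now describe the hard instances. Let $h(y)=\sqrt{1+y^2}-1$, so that $|h'|\le1$, $0\le h''\le1$ and $h(y)\ge|y|-1$. Choose $\varrho\in(0,1]$ with $x_1\pm\varrho u\in\X$. For $\epsilon\in(0,1]$ and $y_0\in\{0,\pm\varrho\}$, every agent receives
\begin{equation}\label{inst}
f(x)=\epsilon\,h(\langle u,x-x_1\rangle-y_0).
\end{equation}
Its minimum is $0$, and $\nabla f(x)=\varphi(x)u$ with $|\varphi|\le\epsilon$.

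A \emph{noise array} $\xi=(\xi_{t,j})$ has real entries with conditional mean $0$ and conditional $p$th absolute moment at most $1$, given the earlier entries. Let $\omega_{t,j}$ be independent uniform variables on $(0,1)$, independent of $\xi$. Query $j$ of stage $t$, made at $x$, is answered by $z_{t,j}u$, where
\begin{equation}\label{oracle}
z_{t,j}=\begin{cases}\mathrm{sgn}\,\varphi(x),&\omega_{t,j}\le|\varphi(x)|,\\ \xi_{t,j},&\text{otherwise.}\end{cases}
\end{equation}
This defines a basic instance, which is stationary if the entries of $\xi$ are i.i.d. Call stage $t$ \emph{flagged} if $\omega_{t,j}\le\epsilon$ for some $j$. A stage is flagged with probability at most $K\epsilon$, and otherwise $z_t=\xi_t$. When $y_0=0$, every admissible sign satisfies
\begin{equation}\label{err}
e_T\ge\epsilon\,(\varsigma X_T(z)-1).
\end{equation}

The first step shows that the response to answers of size $1$ must be large.

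\begin{pro}\label{pro-slow}
In setting (M) or (A), suppose that the method has rate $\rho$. Then $\rho\le(p-1)/p$, and $A_T\ge cT^\rho$ for all large $T$.
\end{pro}

\begin{proof}
Let $\widehat x_0^T$ be the output when all answers vanish. Choose $y_0=\pm\varrho$ in \eqref{inst} so that $|\langle u,\widehat x_0^T-x_1\rangle-y_0|\ge\varrho$.

The first claim follows from the classical argument of \cite{ny}. Put $\pi=1/(2KT)$ and $\epsilon=\pi^{(p-1)/p}$. Answer each query independently by $\nabla f(x)/\pi$ with probability $\pi$, and by $0$ otherwise. This is a stationary basic instance. With probability at least $1/2$ all answers up to stage $T$ vanish, and then $e_T\ge\epsilon h(\varrho)$. Hence $\rho\le(p-1)/p$.

For the second claim, use \eqref{oracle} with $\xi=0$. All scalar answers then lie in $\{0,\pm1\}$, and
\[
|\langle u,\widehat x^T-\widehat x_0^T\rangle|\le C\sum_{t\le T}w_t^T\Delta_t(1)\,\mathbf 1\{t\text{ is flagged}\}.
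\]
In (A) this is immediate. In (M) we have $\widehat x_0^T=x_1$. By \eqref{step}, $\max_i\|x_{i,t}-x_1\|$ grows only in flagged stages, and then by at most $\psi_t(1)=\Delta_t(1)/(2\chi)$. Averaging over time gives the inequality.

Its right side has mean at most $CK\epsilon A_T$. Take $\epsilon=\min\{1,c/A_T\}$ with $c$ small. By Markov's inequality, $e_T\ge\epsilon h(\varrho/2)$ with probability at least $1/2$. The rate at $\delta=1/4$ now gives $\min\{1,c/A_T\}\le CT^{-\rho}$.
\end{proof}

The second step uses a standard fourth moment estimate.

\begin{lem}\label{lem-anti}
Let $Y$ be a finite sum of independent centered random variables, each of which takes each of its values with probability at least $q$, where $0<q\le1/3$. Then $\PP(Y\ge0)\ge q/4$.
\end{lem}

\begin{proof}
We may assume $\E Y^2>0$. Each summand satisfies $Y_t^2\le q^{-1}\E Y_t^2$, so $\E Y_t^4\le q^{-1}(\E Y_t^2)^2$. Expanding the fourth power gives $\E Y^4\le q^{-1}(\E Y^2)^2$. H\"older's inequality $(\E Y^2)^3\le(\E|Y|)^2\,\E Y^4$ then yields
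\[
q\,\E Y^2\le(\E|Y|)^2=4(\E\max\{Y,0\})^2\le4\,\PP(Y\ge0)\,\E Y^2 .\qedhere
\]
\end{proof}

We can now show that the response must grow linearly with the size of the answers, up to a polynomially large size.

\begin{pro}\label{pro-linear}
In setting (M) or (A), suppose that the method has rate $\rho$. There are $c_0,c_1>0$ such that, for all large $T$,
\begin{equation}\label{Mrange}
2\le M\le c_0(A_TT^\rho)^{1/(2p-2)}\quad\Longrightarrow\quad A_T(M)\ge c_1MA_T .
\end{equation}
\end{pro}

\begin{proof}
Put
\[
q=8^{-K},\qquad\kappa=4^{-K}/K,\qquad c_1=\kappa q/(32K),\qquad\beta=M^{1-p}/8 .
\]
Let $\mathsf Q$ be the law with mass $1/4$ at each of $\pm1$ and mass $1/2$ at $0$. For $\iota,\iota'\in\{\pm1\}$, let $\mathsf Q_{\iota,\iota'}$ have mass $1/4+\iota'\beta$ at $\iota$, mass $1/4$ at $-\iota$, mass $\beta/M$ at $-\iota\iota'M$, and its remaining mass at $0$. These laws have mean $0$ and $p$th absolute moment at most $3/4$.

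For a noise array $\xi$, let $\xi'$ be obtained by replacing the entries $\pm M$ by $0$. We construct $\xi$ from the above laws, with independent stages, so that some admissible sign satisfies
\begin{equation}\label{drift}
\varsigma\,\E X_T(\xi')\ge\kappa\beta A_T .
\end{equation}

In (M), take all entries i.i.d.\ with law $\mathsf Q_{-1,1}$. Then $\E U_t^T(\xi_t')=\chi\beta\psi_t(1)=\beta\Delta_t(1)/2$, which gives \eqref{drift} with $\varsigma=1$.

In (A), start from i.i.d.\ entries with law $\mathsf Q$, and choose $\varsigma$ so that $\varsigma\E X_T\ge0$ for this array. Fix $t\le T$. For a string $y$ over $\{0,\pm1\}$ of length at most $K$, let $F(y)$ be the conditional mean of $U_t^T$ given that stage $t$ begins with $y$. For some string of length $K$, the value of $F$ differs from $F(\emptyset)$ by at least $\Delta_t(1)/2$. Along that string, one increment of $F$ has size at least $\Delta_t(1)/(2K)$. Since $F(y)$ is an average of $F(y,-1)$, $F(y,0)$ and $F(y,1)$, there are a string $y$ of length less than $K$ and $\iota\in\{\pm1\}$ with
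\[
|F(y,\iota)-F(y,0)|\ge\Delta_t(1)/(4K).
\]
When stage $t$ begins with $y$, draw its next entry from $\mathsf Q_{\iota,\iota'}$. Draw all other entries from $\mathsf Q$. This changes $\E U_t^T(\xi_t')$ by
\[
\iota'\beta\,\PP(\xi_t\text{ begins with }y)\,[F(y,\iota)-F(y,0)].
\]
The probability is at least $4^{1-K}$, so the change has size at least $\kappa\beta\Delta_t(1)$. Choose $\iota'$ to give it the sign $\varsigma$. Doing this for every $t\le T$ proves \eqref{drift}.

In both settings, $\xi_t'$ equals each string in $\{0,\pm1\}^K$ with probability at least $q$. By Lemma \ref{lem-anti} and \eqref{drift}, $\varsigma X_T(\xi')\ge\kappa\beta A_T$ with probability at least $q/4$.

Suppose now that $A_T(M)<c_1MA_T$. Use \eqref{inst} and \eqref{oracle} with $y_0=0$ and $\epsilon=c_1\beta$. The stage $\xi_t$ contains an entry $\pm M$ with probability at most $K\beta/M$. If it does not, then $z_t$ and $\xi_t'$ both lie in $\{0,\pm1\}^K$, and they agree unless $t$ is flagged. Therefore
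\[
\E|X_T(z)-X_T(\xi')|\le\frac{K\beta}MA_T(M)+K\epsilon A_T\le\frac{q\kappa\beta A_T}{16}.
\]
By Markov's inequality, $\varsigma X_T(z)\ge\kappa\beta A_T/2$ with probability at least $q/4-q/8=q/8$. Inequality \eqref{err} and the rate at $\delta=q/16$ give
\[
c_1\beta\,(\kappa\beta A_T/2-1)\le CT^{-\rho}.
\]
If $\kappa\beta A_T\ge4$, this implies $\beta^2A_T\le CT^{-\rho}$. Otherwise $\beta^2A_T\le16/(\kappa^2A_T)\le CT^{-\rho}$ by Proposition \ref{pro-slow}. In both cases $M^{2p-2}\ge cA_TT^\rho$, which is outside the range in \eqref{Mrange} when $c_0$ is small.
\end{proof}

The third step places large answers in $k$ of the first $T$ stages, and measures the error at a time $S\ge T$.

\begin{pro}\label{pro-exc}
In setting (M) or (A), suppose that the method has rate $\rho$. Let $T$ be large, let $M$ be in the range \eqref{Mrange}, and let $1\le k\le T\le S$ be integers. If $E:=kMA_T/T\ge8/c_1$, then some instance satisfies
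\[
\PP\big(e_S\ge c\min\{E,E^2/A_S\}\big)\ge(SM)^{-Ck},
\]
where $c$ and $C$ do not depend on $k,T,S,M$.
\end{pro}

\begin{proof}
Let $I\subset[T]$ index the $k$ largest terms $w_t^T\Delta_t(M)$. For $t\in I$, let $z_t^+$ maximize and $z_t^-$ minimize $U_t^S$ on $\{0,\pm1,\pm M\}^K$. For $t\notin I$, put $z_t^\pm=0$. Since $w_t^S\ge w_t^T$, Proposition \ref{pro-linear} gives
\[
X_S(z^+)-X_S(z^-)=\sum_{t\in I}w_t^S\Delta_t(M)\ge\frac kTA_T(M)\ge c_1E .
\]
Hence $\varsigma X_S(z^\varsigma)\ge c_1E/2$ for some sign $\varsigma$. In (M) the functions $U_t^S$ are odd, so we can take $\varsigma=+1$.

Let the entries of $\xi$ be i.i.d., equal to each of $\pm1,\pm M$ with probability $\pi=1/(8KSM^p)$, and equal to $0$ otherwise. Use \eqref{inst} and \eqref{oracle} with $y_0=0$ and
\[
\epsilon=\min\{1/2,\ c_1E/(8KA_S)\}.
\]
Let $\mathcal E$ be the event that $\xi_t=z_t^\varsigma$ for all $t\le S$ and that no stage in $I$ is flagged. Then
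\[
\PP(\mathcal E)\ge(\pi/2)^{Kk}(1-4\pi)^{KS}\ge\tfrac12(\pi/2)^{Kk}.
\]
On $\mathcal E$, the answers up to stage $S$ differ from $z^\varsigma$ only in flagged stages outside $I$, where both lie in $\{0,\pm1\}^K$. These flags are independent of $\mathcal E$, so
\[
\E\big[\,|X_S(z)-X_S(z^\varsigma)|\ \big|\ \mathcal E\big]\le K\epsilon A_S\le c_1E/8 .
\]
Thus $\varsigma X_S(z)\ge c_1E/4$ with conditional probability at least $1/2$. In that case \eqref{err} gives $e_S\ge\epsilon c_1E/8$.
\end{proof}

The three steps combine into the following theorem. In terms of exponents, it says that every method has tails at least as heavy as those allowed by Corollary \ref{cor-power} for some $s$. No monotonicity or regularity of the schedule is assumed.

\begin{thm}\label{thm-profile}
In setting (M) or (A), suppose that the method has rate $\rho$. Then there is $s\in[\rho,\bar r]$ with the following property. For each $a\in[-s,\rho)$, there are horizons $S\to\infty$ and an instance for each of them such that
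\begin{equation}\label{profile}
\PP\big(e_S\ge S^{-a-o(1)}\big)\ge\exp\Big(-S^{\frac{s-a}{2\zeta(s)}+o(1)}\Big).
\end{equation}
\end{thm}

\begin{proof}
Let $s_0=\limsup_{T\to\infty}\log A_T/\log T$, possibly infinite, and put $s=\min\{s_0,\bar r\}$. Proposition \ref{pro-slow} gives $s\ge\rho$. For $a\in[-s,\rho)$ we have $0<(s-a)/2\le s$ and $(s-a)/2\ge-a$.

\emph{Case 1: $s_0\le\bar r$.} Take $T\to\infty$ along a sequence with $A_T=T^{s+o(1)}$. Apply Proposition \ref{pro-exc} with the largest $M$ in \eqref{Mrange}, with $k=T$, and with $S=\lceil T^{2\zeta(s)/(s-a)}\rceil$. Here $S\ge T$ because $\zeta(s)>s$. By \eqref{zeta},
\[
E=MA_T=T^{\zeta(s)+o(1)}=S^{(s-a)/2+o(1)}\to\infty .
\]
The definition of $s_0$ gives $A_S\le S^{s+o(1)}$, so $\min\{E,E^2/A_S\}\ge S^{-a-o(1)}$. The probability is at least $\exp(-T^{1+o(1)})$, which is \eqref{profile}.

\emph{Case 2: $s_0>\bar r$.} Now $\zeta(s)=1$, and $A_T\ge T^s$ for infinitely many $T$. For such large $T$, the value $M=c_0T^{1-s}$ is in the range \eqref{Mrange}, since $(s+\rho)/(2p-2)=1-s$. Take $S=T$ and $k=\lceil T^{(s-a)/2}\rceil\le T$. Then
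\[
E=c_0kA_TT^{-s}\ge c_0k\to\infty,\qquad E^2/A_T\ge c_0^2k^2T^{-s}\ge c_0^2T^{-a}.
\]
Proposition \ref{pro-exc} gives error at least $cT^{-a}$ with probability at least $\exp(-Ck\log T)$, which is again \eqref{profile}.
\end{proof}

For $a\ge0$, the ratio $(s-a)/\zeta(s)$ increases with $s>0$. Hence
\begin{equation}\label{mono}
\frac{s-a}{2\zeta(s)}\le\frac{\bar r-a}2\qquad(a\ge0,\ 0<s\le\bar r).
\end{equation}
We can now determine the attainable guarantees.

\begin{thm}\label{thm-frontier}
Let $0<\rho\le r$ and $b>0$.

(i) In setting (M) or (A), a guarantee $(\rho,r,b)$ implies \eqref{frontier}. This remains true if the bound is multiplied by any power of $1+\log T$.

(ii) If \eqref{frontier} holds, then under Assumptions \ref{ass-f}--\ref{ass-sep} some schedule \eqref{sched} gives Algorithm 1 the guarantee $(\rho,r,b)$ on all instances, simultaneously for all $T$. When $r=\rho$, this is up to a factor $(1+\log T)^\gamma$ with any $\gamma>1/p$.
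\end{thm}

\begin{proof}
(i) Apply the guarantee with $\delta$ equal to half of the right side of \eqref{profile}. We get
\[
S^{-a-o(1)}\le C\Big[S^{-\rho}+S^{-r+b\frac{s-a}{2\zeta(s)}+o(1)}\Big].
\]
Since $a<\rho$, the first term is negligible, and so
\[
r-a\le b\,\frac{s-a}{2\zeta(s)}\qquad\text{for all }a\in[-s,\rho).
\]
At $a=-\rho/(2p-1)$ the fraction equals $(p-1)/(2p-1)$, whatever the value of $s$. This gives
\begin{equation}\label{first}
(2p-1)(r-\rho)+2p\rho\le(p-1)b .
\end{equation}
Letting $a\uparrow\rho$ and using \eqref{mono} gives $r-\rho\le b(\bar r-\rho)/2$, that is,
\begin{equation}\label{second}
(2p-1)(r-\rho)+bp\rho\le(p-1)b .
\end{equation}
Together these are \eqref{frontier}. A bound with extra logarithms of $T$ is a guarantee $(\rho-\eta,r-\eta,b)$ for each small $\eta>0$, and we let $\eta\downarrow0$.

(ii) Suppose $b\le2$. Then \eqref{first} reads $2\zeta(r)\le b$, so $r\le\bar r$. Apply Corollary \ref{cor-power} with $s=r$.

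Suppose $b>2$. Then \eqref{second} reads $0\le r-\rho\le b(\bar r-\rho)/2$. Take $s=\bar r$. Since $y\le1+y^{b/2}$ for $y\ge0$,
\[
T^{-\bar r}\log^2(e/\delta)\le T^{-\rho}\big[1+T^{-b(\bar r-\rho)/2}\log^b(e/\delta)\big]\le T^{-\rho}+T^{-r}\log^b(e/\delta).
\]
In both cases, $s=\rho$ can occur only when $r=\rho$.
\end{proof}

The proof of \eqref{first} uses confidence levels at which the error exceeds $1$. The next theorem concerns accuracies $T^{-a}\le1$. It shows that the schedule with $\alpha_t\lambda_t=1$, whose bound contains $\log^2(e/\delta)$, has the best failure exponent at all of them.

\begin{thm}\label{thm-tail}
Let $0\le a<\rho\le(p-1)/p$ and $\eta>0$.

(i) In setting (M) or (A), suppose that the method has rate $\rho$. Then for infinitely many $T$ there is an instance with
\[
\PP(e_T>T^{-a})\ge\exp\big(-T^{(\bar r-a)/2+\eta}\big).
\]

(ii) Under Assumptions \ref{ass-f}--\ref{ass-sep}, Algorithm 1 with schedule \eqref{sched} and $s=\bar r$ has rate $\rho$, up to the factor $\Lambda_T$ if $\rho=(p-1)/p$. For all large $T$ and all instances, it satisfies
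\[
\PP(e_T>T^{-a})\le\exp\big(-T^{(\bar r-a)/2-\eta}\big).
\]
\end{thm}

\begin{proof}
(i) By \eqref{mono} and continuity, there is $a'\in[-s,a)$ with $(s-a')/(2\zeta(s))<(\bar r-a)/2+\eta$. Apply Theorem \ref{thm-profile} at $a'$.

(ii) The rate follows from Corollary \ref{cor-power}. In that corollary, the first term is at most $T^{-a}/2$ for large $T$. The second term equals $T^{-a}/2$ for a value of $\delta$ with $\log(e/\delta)=T^{(\bar r-a)/2-o(1)}$.
\end{proof}

Algorithm 1 with $\X=\R^n$, $\Phi=\frac12\|\cdot\|^2$ and $\mathcal P=1$ is additive. Both theorems are therefore sharp in setting (A) as well. We finally return to \eqref{known}.

\begin{cor}\label{cor-source}
Let $\X$ be unbounded and let Assumptions \ref{ass-f}--\ref{ass-sep} hold. Over all fixed schedules, and allowing logarithms of $T$, the largest exponent in a bound $CT^{-\rho}\log^b(e/\delta)$ for Algorithm 1 is
\[
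\rho=\min\{b,2\}\,\frac{p-1}{2p}.
\]
For $b=1$ it is attained by the schedule of \cite[Corollary 1]{yu}.
\end{cor}

\begin{proof}
Set $r=\rho$ in Theorem \ref{thm-frontier}. The schedule of \cite{yu} has $\lambda_t=\max\{t^{1/(2p)},2G\}$, where $G$ bounds the gradients, and $d_t=t^{-1/2}(1+\log t)^{-\gamma}$ with $\gamma>1$. Thus $\sum_t\theta_t<\infty$ and $\sum_{t\le k}d_t\le2\sqrt k$. Proposition \ref{pro-upper} gives $e_T\le CT^{-(p-1)/(2p)}(1+\log T)^\gamma\log(e/\delta)$.
\end{proof}

\begin{rmk}
For $p=2$ and $a=0$, the exponent in Theorem \ref{thm-tail} is $(2-\rho)/6$. It is below $1/3$ for every $\rho>0$, and equals $1/4$ at $\rho=1/2$. On basic instances the initial error is at most $1$, so the event $e_T>1$ means that the output is worse than the starting point.
\end{rmk}

\begin{rmk}
The hard instances are smooth and identical across agents, but they depend on the horizon. The lower bounds do not cover restarts, growing batches, or stepsizes adapted to earlier rounds. They also do not apply to the schedule of \cite[Theorems 1--3]{yu}, which depends on $\delta$.
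\end{rmk}

\section{Illustrative examples}\label{sec-ex}

The events behind the lower bounds are too rare for direct simulation, so we give analytical examples. Each removes one hypothesis of setting (M) and violates \eqref{frontier}. All four follow from Proposition \ref{pro-upper}, with $k=\lceil\log(4/\delta)\rceil$.

\emph{1) A bounded domain.} Use \eqref{sched} with $s=\rho=(p-1)/p$. Then $N_T\le Ck$, and hence
\[
e_T\le C\Lambda_TT^{-(p-1)/p}\log(e/\delta).
\]
By Corollary \ref{cor-source}, dropping boundedness costs exactly half of the exponent for bounds linear in $\log(1/\delta)$.

\emph{2) A mirror map without separate convexity.} On $\R^n$, take $\Phi(x)=\frac12\|x\|^2+\frac1\nu\|x\|^\nu$ with an even integer $\nu\ge4$. Then
\[
D_\Phi(x\|y)=\tfrac12\|x-y\|^2+\tfrac1\nu\|x\|^\nu+\tfrac{\nu-1}\nu\|y\|^\nu-\|y\|^{\nu-2}\langle y,x\rangle .
\]
For $x$ in a bounded set, this grows like $\|y\|^\nu$. Its Hessian in $y$ is at least $((\nu-1)\|y\|^{\nu-2}-C\|y\|^{\nu-3})$ times the identity, which is bounded below. Thus \eqref{growth} holds, and the schedule of the first example gives
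\[
e_T\le C\Lambda_TT^{-(p-1)/p}\log^{\nu/(\nu-1)}(e/\delta).
\]
The confidence exponent can be made arbitrarily close to $1$. Under Assumption \ref{ass-sep}, no mirror map achieves an exponent below $2$ at this rate.

\emph{3) A known horizon.} Let $\rho<(p-1)/p$, and take the constant values $\alpha_t=T^{\rho-1}$ and $\lambda_t=T^{\rho/(p-1)}$. Then $N_T\le C+kT^{p\rho/(p-1)-1}$, so $e_T\le C(T^{-\rho}+k^2T^{-r})$ with
\[
r=\rho+\frac{2(p-1-p\rho)}{p-1}>\rho+\frac{2(p-1-p\rho)}{2p-1}=\bar r .
\]
A fixed schedule with $b=2$ must have $r\le\bar r$. Not knowing the horizon therefore costs a power of $T$ in the confidence term.

\emph{4) A known confidence level.} Take $\lambda_t=\max\{1,(t/k)^{1/p}\}$ and $\alpha_t=1/(k\lambda_t)$, in the manner of \cite{nguyen,lz}. Then $d_t=1/k$ and $\theta_t\le\sigma^p/t$. For $T\ge k$ this gives
\[
e_T\le C(1+\log T)^2(k/T)^{(p-1)/p},
\]
which is the minimax order up to logarithms of $T$.

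\section{Conclusion}

We have determined the rate and confidence exponents that Clipped FedSMD can attain with a fixed schedule, on an unbounded domain and under separate convexity. For a fixed period, the consensus error does not prevent the optimal exponent $(p-1)/p$. The halved exponent of \cite{yu} is nevertheless the best possible one for bounds linear in $\log(1/\delta)$, and the full exponent requires $\log^2(1/\delta)$. Under martingale noise, the same limits hold for all additive methods. We have not determined the exact power of $\log T$ when $r=\rho$, or the trade-off when the number of agents or the period grows with $T$.

\end{document}
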